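# MASKED MODES: HOW MUCH A LONGER EXPERIMENT ADDS TO PHYSICAL CANCELLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under relative sensing noise of level σ, an experiment of fixed length with K feedback packets learns the zeroing command of an unknown linear system to order $\sigma^{K+1}$ (Anonymous, 2026). We ask how much a longer experiment can add. We assume radial noise, no additive floors, a fixed task horizon, and a compact class of controllable plants with invertible drift and nonempty interior. For every stable class in dimension at least three, the minimax error from one run of length T has order $\min\{\sigma^{K+1},\sigma/\sqrt T\}$. This holds jointly in σ and large T, for fixed K and sufficient energy. Thus cancellation and averaging do not compound. The lower bound permits adaptive packet times, unlimited energy and growing K. If the class instead has an unstable interior plant and energy is bounded, no duration improves the order $\sigma^{K+1}$. Stable plants with a single mode behave differently. Up to factors subpolynomial in $T/\sigma$, the error is $\sigma^{K+1}T^{-K-1/2}$ for scalar plants and $(\sigma/\sqrt T)^{K+1}$ for planar plants without real eigenvalues.

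## 1 INTRODUCTION

An experimenter facing relative noise has two ways to gain precision. One is to take more readings. The other is to drive the state toward zero before reading it. *Causal Echoes* (Anonymous, 2026), cited below as CE, analyzes the second method. It shows that K packets from sensor to actuator give command error of order $\sigma^{K+1}$ when the duration T is fixed.

That result leaves room for a large improvement. If averaging reduced the noise in every round, the error would be $(\sigma/\sqrt T)^{K+1}$. CE's lower bound permits this: its Eq. (80) has order $(\sigma/T^2)^{K+1}$ for stable plants, and it vanishes as the energy budget grows.

We prove that the improvement is impossible in dimension three or more. The obstruction is *masking*. The actuator cannot erase the dominant mode of the initial state, because it does not know that mode's input gain exactly. The remainder sets the noise level of every reading and soon hides the modes that decay faster. Only the start of the run measures their initial values precisely, however long the run lasts.

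We first describe masking in a two-state example and state the rates. We then outline policies that make time and packets compound for stable single-mode plants, and the method behind the lower bounds. The appendices contain complete proofs.

## 2 THE SIMPLEST CASE: TWO MODES, ONE NOISE LEVEL

Take $A=\operatorname{diag}(.8,.4)$, $B=\operatorname{diag}(b_1,b_2)$ and $x_0=(1,1)$. Each reading has noise of size $\sigma\|x_t\|$. To zero a fresh copy of $x_0$, we need both unknown gains.

**Two routes to the second gain.** We can compare the response to an input with the scale of the sensor. This is calibration, and it has precision $\sigma/\sqrt T$. We can also compare that response with the trace $.4^t$ of the initial state, by cancelling one against the other. This can be far more precise, provided the whole state is small relative to $.4^t$.

**The second route closes.** The first coordinate equals $.8^t(1+b_1S_t)$, where $S_t$ is determined by the inputs. We prove that, for random $b_1$ and any $\gamma>0$, a K-packet policy leaves
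$$|1+b_1S_t|\gtrsim \sigma^Ke^{-\gamma t}\quad\text{for all }t$$
with probability at least 7/8. The information available through cancellation is then at most of order
$$\sum_{t\ge1}\Big(\frac{.4^t}{\sigma\cdot .8^t\sigma^Ke^{-\gamma t}}\Big)^2\lesssim\sigma^{-2(K+1)}\qquad(\gamma<\log2).$$
The series converges, so additional time helps only the calibration route.

Table 1: **Minimax command error at fixed K.** The first two rows hold up to factors subpolynomial in $T/\sigma$. The last two hold up to constants.

| Plant class | Error order |
|---|---|
| Stable, $n=1$ | $\sigma^{K+1}T^{-K-1/2}$ |
| Stable, $n=2$, no real eigenvalues | $\sigma^{K+1}T^{-(K+1)/2}$ |
| Stable, $n\ge3$ | $\min\{\sigma^{K+1},\ \sigma T^{-1/2}\}$ |
| $n\ge3$, an unstable interior plant, finite energy | $\sigma^{K+1}$ |

## 3 SYSTEMS, POLICIES AND RISK

We use CE's model with radial relative noise and zero floors:
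$$x_{t+1}=Ax_t+Bu_t,\qquad Y_t=x_t+\sigma\|x_t\|Z_t,\qquad Z_t\overset{\rm iid}\sim\mathcal N(0,I_n).$$
The initial state $x_0\ne0$ and the level $0<\sigma\le1/10$ are known. The pair $\theta=(A,B)$ belongs to a known compact set $\Theta\subset\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ with nonempty interior. Every pair in Θ is controllable and has invertible A. We call Θ *stable* if every A has spectral radius below one.

**Information.** At each time $t=1,\dots,T-1$, the sensor sees $Y_t$ and may send a packet before $u_t$ is chosen. It sends at most K packets, with arbitrary contents and data-dependent times. The actuator sees only packets and silences. Both may randomize. Inputs obey $\sum_t\|u_t\|^2\le E$ on every path. After the run, an estimator receives the entire record.

**Task.** Fix $H\ge n$ and put $\mathcal C_H=[A^{H-1}B,\dots,B]$. The target is the minimum-energy command $U^*(\theta)=-\mathcal C_H^\dagger A^Hx_0$. It is smooth near Θ, hence Lipschitz on Θ. For fixed $1\le p<\infty$, define
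$$Q_K(\sigma,T)=\inf_{\text{policy},\,\widehat U}\ \sup_{\theta\in\Theta}\|\widehat U-U^*(\theta)\|_{L^p}.$$

**The imported upper bound.** CE's Theorem 6 and Proposition 7, with its prefix fit when $K=0$, give a finite $E_0$ such that
$$Q_K(\sigma,T)\le C_K\sigma^{K+1}\qquad\text{for }E\ge E_0,\ T\ge T_0(K).\tag{1}$$
The constant is independent of T because extra time can be ignored. We take $E_0\ge1$. Throughout, $c,C,T_0$ may change between occurrences and never depend on σ or T.

## 4 THE JOINT LAW IN NOISE AND DURATION

Say that a plant has *two scales* if its eigenvalues do not all have the same modulus. For $n\ge3$, the interior of Θ always contains such a plant: take a diagonalizable interior drift and slightly rescale one real eigenblock.

**Theorem 1 (Masking).** *Suppose an interior plant of Θ has two scales. There is $c\in(0,1)$, depending only on $\Theta,x_0,H$, such that for all $K\ge0$, $T\ge2$ and $E\le\infty$,*
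$$Q_K(\sigma,T)\ge c\min\big\{(c\sigma)^{K+1},\ \sigma/\sqrt T\big\}.\tag{2}$$
*Moreover, fix K and $E\ge E_0$, and let $T\ge T_0(K)$.*

*(a) If Θ is stable, then $Q_K(\sigma,T)\asymp\min\{\sigma^{K+1},\sigma/\sqrt T\}$.*

*(b) If some interior plant with two scales has spectral radius above one, and $E<\infty$, then $Q_K(\sigma,T)\asymp\sigma^{K+1}$.*

**Reading Theorem 1.** In case (a), CE's constant-length experiment remains optimal in order until $T\asymp\sigma^{-2K}$. Beyond that duration, an experiment with no packets is optimal in order. No combination beats the better of the two by more than a constant. In case (b), the command cannot be learned with vanishing worst-case error as $T\to\infty$ at fixed σ and K.

**Corollary 2 (Few packets give only a constant gain).** *For a stable class with $n\ge3$, $E\ge E_0$ and $T\ge T_0$,*
$$K+1\le\frac{\log T}{2\log(1/(c\sigma))}\quad\Longrightarrow\quad Q_K(\sigma,T)\ge c'Q_0(\sigma,T),$$
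*where c is the constant in (2) and $c'>0$ is independent of $K,\sigma,T$.*

Indeed, the hypothesis gives $(c\sigma)^{K+1}\ge T^{-1/2}$, while $Q_0\le C\sigma/\sqrt T$ by Theorem 1(a).

**Theorem 3 (Compounding for a single mode).** *Let Θ be stable. Fix $K\ge0$ and $E\in[E_0,\infty]$, and put $L=\log(T/\sigma)$. The following hold for $T\ge T_0(K)$.*

*(a) If $n=1$, then*
$$c\,e^{-C\sqrt{\log T}}\,\frac{\sigma^{K+1}}{T^{K+1/2}}\le Q_K(\sigma,T)\le CL^{2K+1}\frac{\sigma^{K+1}}{T^{K+1/2}}.$$

*(b) If $n=2$ and no plant in Θ has a real eigenvalue, then*
$$c\Big(\frac{\sigma}{\sqrt{T\log T}}\Big)^{K+1}\le Q_K(\sigma,T)\le C\Big(\sigma\sqrt{L/T}\Big)^{K+1}.$$

## 5 WHICH SYSTEMS GAIN FROM A LONGER RUN?

**A late input can imitate an early one.** Let $e(v)=A^Hx_0+\mathcal C_Hv$ be the error that a command v would leave in a fresh run. For a single-mode plant, polynomial interpolation at an estimated eigenvalue gives a late input word that sets the state very nearly to $A^{t-H}e(v)$. This requires no knowledge of B. All directions decay at the same rate, so the sensor can undo $A^{t-H}$ without losing relative precision. One trajectory can therefore test many commands.

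**Averaging and searching.** In the plane, each round averages readings of a few candidate commands and gains about $\sigma/\sqrt T$. On the line, it is better to search a grid of nearly T candidates. One lands within about $1/T$ of the current uncertainty from the null, and its reading gains another σ. Appendix D gives both constructions.

## 6 LOWER BOUNDS FOR ARBITRARY DURATION

**Resolution along the realized path.** Near a null, Fisher information can have infinite prior mean. We work instead with a random radius on which the posterior density stays above a fixed fraction of its value at the truth. A dilation argument shows that the actuator rarely aims much closer than this radius.

During a stage of length ℓ, the inverse radius grows by at most $\ell^3/\sigma$ times a random factor with bounded expected logarithm. Polynomial costs in the stage lengths are absorbed by the exponential separation of two modes. This removes T from the cancellation bound (Appendices A and B).

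**The first scalar round is slower.** Each scalar packet gains $\sigma/T$, but the initial round gains only about $\sigma/\sqrt T$. Before the drift is known, the attempted cancellations are partial sums of one polynomial at a random point. We show that those in a bounded window typically occupy only $T^{o(1)}$ short intervals, which excludes a grid search (Appendix C).

## 7 RELATED WORK AND DISCUSSION

**Cancellation and task-oriented design.** CE is the closest work. The model, the bound (1), the use of gain families, and the comparison with a silent continuation come from it. Its converse retains a mixture of intervals whose widths depend on the horizon and energy. Our posterior argument replaces that step. Wagenmaker et al. (2021) study task-optimal exploration under additive process noise. Ding et al. (2019) study stabilization of a known plant under multiplicative observation noise. Peregudin & Dinh (2026) relate spectral geometry to experiment duration for robust stabilization.

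**Stages and input shaping.** Stagewise refinement of a search interval is known to accelerate change-point estimation (Lan et al., 2009), and our scalar grid uses that idea. Repeated zeros at estimated poles come from input shaping (Singer & Seering, 1990). The $T^{-3/2}$ eigenvalue accuracy in Appendix D is the familiar frequency-estimation rate (Rife & Boorstyn, 1974). The polynomial estimate in Appendix C is an elementary form of the idea behind Cartan's lemma.

**Scope.** Upper bounds are for fixed K. The masking constant deteriorates as the two eigenvalue moduli approach each other. We do not close the subpolynomial gaps in Theorem 3, or treat coordinatewise sensing, noise floors or unstable single-mode classes.

## A POSTERIOR RESOLUTION UNDER ADAPTIVE PACKETS

In all lower bounds we fix the policy's random seeds. The priors and constants do not depend on them, so averaging restores randomization. It suffices to treat $p=1$. Constants in Appendices A and B are independent of K, and of E unless stated.

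### A.1 Gain families

Fix an interior plant $(A,B_*)$ and $d\in\{1,2\}$. Let $h\mapsto G_h$ be a linear map from $\mathbb R^d$ to matrices commuting with A. Assume that, for all unit $h,h'$ and all y,
$$G_hx_0\ne0,\qquad \|G_hy\|\ge c\|G_{h'}y\|.\tag{3}$$
The second condition is automatic when $d=1$. Draw ξ uniformly from a centered closed ball Ω of radius at most 1/2, small enough that $B=(I+G_\xi)B_*$ gives an interior plant and $\|G_\xi\|\le1/2$. Then
$$x_t=A^tx_0+(I+G_\xi)y_t,\qquad y_t=\sum_{s<t}A^{t-1-s}B_*u_s.$$

For given inputs, $x_t$ vanishes for at most one ξ. Indeed, by (3), either $\xi\mapsto x_t$ is injective, or $G_hy_t=0$ for all h. In the latter case $G_hx_t=A^tG_hx_0\ne0$ for unit h. By induction on t, ξ has a posterior density and $x_t\ne0$ almost surely.

Define the sensitivity
$$\Gamma_t=\max_{\|h\|=1}\|G_hy_t\|/\|x_t\|.$$
For given inputs, let $q_t$ minimize $\|x_t(\cdot)\|$ over Ω. Since $2\|x_t(\xi)\|\ge\|G_{\xi-q_t}y_t\|$, condition (3) gives
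$$\Gamma_t\le C/\|\xi-q_t\|.\tag{4}$$

Let $p_x$ be the density of a reading at state x. At $Y=x+\sigma\|x\|Z$, put $x'=x+\|x\|v$ with $\|v\|\le1/2$, and write $\bar x=x/\|x\|$. Then
$$\begin{aligned}\log\frac{p_{x'}(Y)}{p_x(Y)}&=-n\log\|\bar x+v\|-\frac{\|Z-v/\sigma\|^2}{2\|\bar x+v\|^2}+\frac{\|Z\|^2}2\\&=\big\langle v,\ Z/\sigma+(\|Z\|^2-n)\bar x\big\rangle+O\big(\|v\|^2(1+\|Z\|^2)/\sigma^2\big).\end{aligned}\tag{5}$$
The linear term is centered, so
$$\mathrm{KL}(p_x\|p_{x'})\le C\|v\|^2/\sigma^2.\tag{6}$$

Write the linear term at $v=G_hy_t/\|x_t\|$ as $\langle h,s_t\rangle$. Set
$$I_t=\Gamma_t^2(1+\|Z_t\|^2)/\sigma^2,\qquad R_t=\frac1{\operatorname{dist}(\xi,\partial\Omega)}+\Big\|\sum_{i\le t}s_i\Big\|+\Big(\sum_{i\le t}I_i\Big)^{1/2}.$$
These definitions give
$$\Gamma_t\le\sigma R_t,\qquad R_t-R_{t-1}\le C\Gamma_t(1+\|Z_t\|^2)/\sigma.\tag{7}$$

### A.2 A dilation inequality

**Lemma 4.** *Let $\tau\le T-1$ be a stopping time of the readings, and let $q\in\mathbb R^d$ be a function of $Y_1,\dots,Y_\tau$. For every $u>0$,*
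$$\mathbb P\{R_\tau\|\xi-q\|\le u\}\le Cu^d.$$

*Proof.* Condition on the stopped record. This fixes τ, q and the inputs, and makes $R_\tau=R(\xi)$ a function of ξ. The posterior density f is proportional to $\mathbf 1_\Omega(\xi)\prod_{t\le\tau}p_{x_t(\xi)}(Y_t)$.

Suppose $\|h\|\le1/(2R(\xi))$. Then $\xi+h\in\Omega$, and $\Gamma_t\|h\|\le1/2$ for all $t\le\tau$. Sum (5) over t. The linear terms total at most 1/2 in absolute value. The remainders total at most $C\|h\|^2\sum I_t\le C$. Hence $f(\xi)\le Cf(\xi+h)$.

Assume $u\le1/2$, since otherwise the claim is trivial. On the event in question, $\xi'=q+(\xi-q)/(2u)$ lies within $1/(2R(\xi))$ of ξ. Its conditional probability is therefore at most
$$C\int f\big(q+(\xi-q)/(2u)\big)\,d\xi=C(2u)^d.\qquad\square$$

### A.3 Growth between packets

Put $\tau_0=0$ and $\tau_{K+1}=T-1$. For $1\le k\le K$, let $\tau_k$ be the time of packet k, or $T-1$ if it is never sent. Stage k consists of the times in $(\tau_k,\tau_{k+1}]$.

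At $\tau_k$, consider the inputs the actuator would use if no further packet arrived. They are determined by the record. Let $\Gamma_{k,j}$ be the sensitivity they produce at time $\tau_k+j$, with value zero beyond $T-1$. It equals the actual sensitivity throughout stage k. By (4) and Lemma 4,
$$M_{k,j}:=\Gamma_{k,j}/R_{\tau_k}\qquad\text{satisfies}\qquad\mathbb P\{M_{k,j}>x\}\le Cx^{-d}.\tag{8}$$
The variables $Z_{\tau_k+j}$, $j\ge1$, are iid and independent of $(\xi,Y_1,\dots,Y_{\tau_k})$.

**Lemma 5 (Subexponential growth).** *For every $\gamma>0$, with probability at least 7/8,*
$$1+\Gamma_t\le C_\gamma^{K+1}\sigma^{-K}e^{\gamma t}\qquad\text{for all }1\le t<T.$$

*Proof.* Let
$$W_k=\max\Big\{1,\ \sup_j M_{k,j}(1+\|Z_{\tau_k+j}\|^2)/j^2\Big\}.$$
By (8), independence of the new noise, and a union bound, $\mathbb P\{W_k>x\}\le\sum_jC/(xj^2)\le C/x$. Thus $\mathbb E\log W_k\le C$. Also $R_0\ge1$ and $\mathbb E\log R_0\le C$. Markov's inequality for the sum of these logarithms gives $R_0\prod_{k=0}^KW_k\le C^{K+1}$ with probability at least 7/8.

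By (7), after $\ell\ge1$ steps of stage k,
$$R_{\tau_k+\ell}\le C\sigma^{-1}\ell^3W_kR_{\tau_k}\le C_\gamma\sigma^{-1}e^{\gamma\ell}W_kR_{\tau_k}.$$
Multiply over the at most $K+1$ stages up to time t, whose elapsed lengths sum to t. This gives $R_t\le(C_\gamma/\sigma)^{K+1}e^{\gamma t}$. Now use $\Gamma_t\le\sigma R_t$. □

**Lemma 6 (Growth in one stage).** *Put $a_1=T$ and $a_2=\sqrt{T\log T}$. For each k and $\alpha\in(0,1)$, with probability at least $1-\alpha$, both*
$$R_{\tau_{k+1}}\le R_{\tau_k}+\frac{C_\alpha}\sigma\Big(\sum_j\Gamma_{k,j}^2\Big)^{1/2},\qquad\Big(\sum_j\Gamma_{k,j}^2\Big)^{1/2}\le C_\alpha a_dR_{\tau_k}.\tag{9}$$

*Proof.* Condition on ξ and the record at $\tau_k$. Along the silent continuation, the scores are independent and centered. Their second moments, and the means of the corresponding $I_t$, are at most $C\Gamma_{k,j}^2/\sigma^2$. Kolmogorov's maximal inequality and Markov's inequality give the first bound, simultaneously for every possible end of the stage.

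By (8), $\max_jM_{k,j}\le X:=C_\alpha T^{1/d}$ except with probability $\alpha/4$. Also
$$\mathbb E\sum_{j\le T}\min\{M_{k,j},X\}^2\le T\Big(1+C\int_1^Xx^{1-d}dx\Big)\le C_\alpha a_d^2.$$
Markov's inequality gives the second bound. □

## B THE MASKING LOWER BOUND

**Two priors.** Start with the interior plant in Theorem 1. Perturb it so that A is diagonalizable and still has two scales. Let $P_1$ be the spectral projector for the eigenvalues of largest modulus $\rho_1$. Put $P_2=I-P_1$, and let $\rho_2<\rho_1$ be the largest remaining modulus. After a similarity close to the identity, $P_1x_0$ and $P_2x_0$ are both nonzero. Thus
$$\|A^tP_1x_0\|\ge c\rho_1^t,\qquad\|A^tP_2\|\le C\rho_2^t.$$

Use Appendix A with $d=1$ and $G_\xi=\xi P_1$. Compare the plants
$$B=(I+\xi P_1+\eta P_2)B_*,\qquad\eta\in\{0,\delta\},$$
for small $\delta>0$. Let $\mathsf P_\eta$ be the joint law of ξ and the readings. The zeroing constraint reads
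$$\mathcal C_H(A,B_*)\,U^*=-\frac{A^HP_1x_0}{1+\xi}-\frac{A^HP_2x_0}{1+\eta}.$$
For each ξ, the two target commands therefore differ by at least $c\delta$.

**The relative state difference.** At the same ξ and the same past readings, the inputs agree and the states differ by $\delta P_2y_t$. Let $x_t$ denote the state for $\eta=0$, and put $v_t=\delta\|P_2y_t\|/\|x_t\|$. From $A^tP_1x_0=P_1x_t-(1+\xi)P_1y_t$ we get
$$\rho_1^t\le C(1+\Gamma_t)\|x_t\|.\tag{10}$$
Since $P_2y_t=P_2x_t-A^tP_2x_0$, it follows that
$$v_t\le C\delta\big[1+(\rho_2/\rho_1)^t(1+\Gamma_t)\big].$$
Apply Lemma 5 with $e^{2\gamma}=\rho_1/\rho_2$. The event
$$\mathcal G=\{v_t\le\bar v_t\text{ for all }t\},\qquad\bar v_t=C\delta+\delta\,C^{K+1}\sigma^{-K}e^{-\gamma t},$$
has $\mathsf P_0(\mathcal G)\ge7/8$. Moreover,
$$\sum_{t<T}\bar v_t^2/\sigma^2\le C\delta^2\big[T/\sigma^2+(C/\sigma)^{2K+2}\big].\tag{11}$$
Choose $\delta=c\min\{\sigma/\sqrt T,(c\sigma)^{K+1}\}$. For small c, the right side of (11) is below any prescribed constant, all $\bar v_t\le1/2$, and both priors lie in Θ.

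**Overlap of the records.** The variable $v_t$ is determined by ξ and the readings before t. Define a law $\widetilde{\mathsf P}$ that draws $Y_t$ from the δ-kernel when $v_t\le\bar v_t$, and from the 0-kernel otherwise. By (6), (11) and the chain rule, $\mathrm{KL}(\mathsf P_0\|\widetilde{\mathsf P})\le1/32$. Pinsker's inequality bounds their total variation distance by 1/8. The laws $\widetilde{\mathsf P}$ and $\mathsf P_\delta$ agree on $\mathcal G$, so
$$\int\min\{d\mathsf P_0,d\mathsf P_\delta\}\ge7/8-1/8=3/4.$$
Integrate the triangle inequality for the two targets against this overlap. The two Bayes risks sum to at least $c\delta$, which proves (2).

**Unstable plants.** Suppose $\rho_1>1$ and $E<\infty$. Fix $\max\{1,\rho_2\}<\rho_3<\rho_1$. The energy bound gives $\|P_2y_t\|\le C_E\rho_3^t$. By (10),
$$v_t\le C_E\delta(\rho_3/\rho_1)^t(1+\Gamma_t).$$
Repeat the argument with $e^{2\gamma}=\rho_1/\rho_3$. The term $T/\sigma^2$ disappears from (11), and we obtain $Q_K\ge(c_E\sigma)^{K+1}$ for every T. Together with (1), this proves Theorem 1(b). □

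## C LOWER BOUNDS FOR A SINGLE MODE

From now on, constants may depend on K. For $n=1$, take $d=1$ and $G_\xi=\xi$. For the planar class, take $d=2$ and $G_\xi=\xi_1I+\xi_2A$. This matrix is invertible for $\xi\ne0$, so (3) holds.

In both cases,
$$\mathcal C_H(A,B_*)\,U^*=-(I+G_\xi)^{-1}A^Hx_0.$$
Hence $\|U^*(\xi)-U^*(\xi')\|\ge c\|\xi-\xi'\|$. Choosing the target nearest to $\widehat U$ gives an estimate with $\|\widehat\xi-\xi\|\le C\|\widehat U-U^*\|$. Lemma 4 with $q=\widehat\xi$ shows that
$$\mathbb P\{R_{T-1}\le\bar R\}\ge3/4\quad\Longrightarrow\quad\mathbb E\|\widehat U-U^*\|\ge c/\bar R.\tag{12}$$

Apply Lemma 6 to all $K+1$ stages with small α, and use $\mathbb P\{R_0>x\}\le C/x$. We may take $\bar R=C(a_d/\sigma)^{K+1}$. For $d=2$, this is the lower bound in Theorem 3(b). The scalar case needs a better bound for stage zero.

**Lemma 7 (Bounded partial sums cluster).** *Let z be uniform on a nondegenerate compact interval J not containing zero, and let $\alpha\in(0,1)$. For real coefficients $c_s$, put $S_t(z)=\sum_{s=1}^tc_sz^s$. If $T\ge T_0$, then with probability at least $1-\alpha$ the set*
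$$\{S_t(z):0\le t<T\}\cap[-4,4]$$
*is covered by $e^{C\sqrt{\log T}}$ intervals of length $1/T$. The constants depend only on J and α.*

*Proof.* The nonzero polynomials $S_{t'}-S_t$ have at most $T^3$ complex roots in total. Except with probability $O(1/T)$, z is at distance at least $T^{-4}$ from all of them. Factor $S_{t'}-S_t=\beta z^{t+1}\prod_i(z-z_i)$. Since $|z|+|z_i|\le CT^4|z-z_i|$,
$$\sum_{t<s\le t'}|c_sz^s|\le|\beta z^{t+1}|\prod_i(|z|+|z_i|)\le(CT^4)^{t'-t}|S_{t'}(z)-S_t(z)|.\tag{13}$$

Put $D=\lceil\sqrt{\log_2T}\rceil$ and $b=2^D$, so $b^D\ge T$. Split the times in $[0,b^D)$ recursively into b equal blocks, forming a tree of depth D. Set $c_s=0$ outside $1\le s<T$. We use three terms:

- A time $t<T$ is a *visit* if $|S_t(z)|\le4$.
- A block is *active* if it contains two visits whose values differ by more than $1/T$.
- A block is *enclosed* if its parent contains a visit before it and a visit after it.

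Consider $\mathcal B=[i\ell,(i+1)\ell)$, and put $\Phi(z)=\max_{s\in\mathcal B}\log|c_sz^s|$. If $\mathcal B$ is active, then $\Phi\ge-2\log T$. If it is enclosed, then $i\ge1$, and (13) gives $\Phi\le Cb\ell\log T$.

As a function of $\log|z|$, Φ is either identically $-\infty$ or increases with slope at least $i\ell$. Both inequalities therefore hold with probability at most $Cb\log T/i$. Sum over i and over levels. By Markov's inequality, with probability at least $1-\alpha$ there are at most $N_*=C_\alpha Db\log^2T$ active enclosed blocks.

The parent of an active block is active. An active child that is not enclosed must be the first or last child containing a visit. Thus the active blocks split into binary trees, each rooted at the top block or at an enclosed block. They number at most $(1+N_*)2^{D+1}$.

Singletons are inactive, so the maximal inactive blocks cover all visits. There are at most $1+b(1+N_*)2^{D+1}\le e^{C\sqrt{\log T}}$ of these blocks. Within each, the visited values lie in an interval of length $1/T$. □

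**The lower bound in Theorem 3(a).** Draw the drift $A=1/z$ independently of ξ, with z uniform on a small interval. Given z, Appendix A and the estimates leading to (12) apply with uniform constants. Hence (12) also holds under this joint prior.

The silent input word at time zero does not depend on z. With $c_s=B_*u_{s-1}/x_0$, it produces $x_t=A^tx_0[1+(1+\xi)S_t(z)]$. Therefore
$$\Gamma_{0,t}\le4\ \text{ if }|S_t|>4,\qquad\Gamma_{0,t}\le\frac8{|S_t+(1+\xi)^{-1}|}\ \text{ otherwise}.$$
Let $V=e^{C\sqrt{\log T}}$ be the bound in Lemma 7. The point $-(1+\xi)^{-1}$ lies within $u/V$ of the covering intervals with probability at most $C(u+V/T)$. For small u and large T, we thus have $\max_t\Gamma_{0,t}\le C_\alpha V$ except with probability $2\alpha$.

The first inequality in (9) now gives $R_{\tau_1}\le C_\alpha V\sqrt T/\sigma$, outside probability $O(\alpha)$. Each of the remaining K stages multiplies this by at most $C_\alpha T/\sigma$, outside probability α. Take α small and apply (12) with $\bar R=CVT^{K+1/2}\sigma^{-K-1}$. □

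## D ATTAINING POLICIES FOR STABLE CLASSES

By compactness, there is $\rho<1$, strictly above all spectral radii in Θ, with $\|A^t\|\le C\rho^t$ uniformly.

### D.1 Calibration without packets

Fix a word w of length $\ell_0$ whose block Hankel matrix with $n+1$ block rows has full row rank. Scale it so that $\|w\|^2\le\ell_0/2$. We use the fundamental lemma (van Waarde et al., 2020, Theorem 1): for a controllable plant driven by such a word from any initial state, the matrix with columns $(x_j,w_j)$, $j<\ell_0$, has full row rank.

Take $N\asymp T$ divisible by $\ell_0$, with $2N<T$. Apply zero input on $[0,N)$. On $[N,2N)$, repeat $N^{-1/2}w$, and call this whole word W. Its energy is at most 1/2, and the states at times $N,\dots,2N$ are $O(N^{-1/2})$.

Average the repetitions and multiply by $\sqrt N$. By linearity, the averaged states form a trajectory driven by w from a bounded initial state. By compactness, its regressor has least singular value at least a fixed $s_*>0$. The averaged readings have Gaussian errors of scale $O(\sigma/\sqrt T)$.

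If the observed least singular value is at least $s_*/2$, fit by least squares and project onto Θ. Otherwise return a fixed plant; in that case the averaged noise has norm at least $s_*/2$. On either branch, $\|\widehat\theta-\theta\|$ is at most a constant times the norm of the averaged noise. Thus $Q_0\le C\sigma/\sqrt T$. Together with (1) and (2), this proves Theorem 1(a).

### D.2 Estimating a single eigenvalue

We now prove the upper bounds in Theorem 3. By D.1 we may assume $K\ge1$. Let N be the largest multiple of $\ell_0$ below $T/(K+5)$, and begin with the experiment above. Put
$$\Lambda=C_1\sqrt L,\qquad\varepsilon=\sigma\Lambda/\sqrt T,\qquad\nu=(\sigma/T)^{K+2}.$$
For $T\ge T_0$, uniformly in σ,
$$\sigma\Lambda\le C\sqrt{\log T},\qquad\varepsilon\le\min\{T^{-.49},(\sigma/T)^{1/4}\}.$$

The policy forms $O(T)$ weighted averages. Each has a centered Gaussian error, conditional on the data that determine its weights and inputs. For large $C_1$, all these errors are within Λ times their conditional root mean square, except with probability $(\sigma/T)^{p(K+1)}$.

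We analyze accuracy on this good event. Undefined operations return fixed defaults, and all candidate commands and the report are clipped to a fixed large ball. The complement then contributes $O((\sigma/T)^{K+1})$ to the risk. On the good event, $\|\widehat\theta-\theta\|\le C\varepsilon$.

Let λ be the eigenvalue of A with $\operatorname{Im}\lambda\ge0$. In the planar case, compactness separates λ from $\bar\lambda$ uniformly, so eigenvectors are uniformly well conditioned. Take a unit left eigenvector $\widehat g$ of $\widehat A$ for its corresponding eigenvalue. It is within $O(\varepsilon)$ of a left eigenvector g for λ, and $|gx|\ge c\|x\|$ for real x. During the initial free decay,
$$\widehat gx_t=\lambda^t(gx_0)(1+O(\varepsilon)).$$

Suppose $|\lambda/\mu-1|\le1/(10\ell)$. Choose $2\ell$ consecutive unused free-decay readings, starting at $t_0$. Let $F$ and $F'$ be the sums of $\mu^{-j}\widehat gY_{t_0+j}$ over $0\le j<\ell$ and $\ell\le j<2\ell$. All powers $(\lambda/\mu)^j$ involved are within 1/4 of one. Provided $\sigma\Lambda/\sqrt\ell$ is small,
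$$F'/F=(\lambda/\mu)^\ell\big(1+O(\sigma\Lambda/\sqrt\ell)\big).$$
The update $\mu\exp(\ell^{-1}\operatorname{Log}(F'/F))$ therefore has error $O(\sigma\Lambda\ell^{-3/2})$.

Start from the eigenvalue of $\widehat A$. Use $\ell=\lfloor T^{.48}\rfloor,\lfloor T^{.7}\rfloor,\lfloor N/4\rfloor$ in turn. Each output meets the next hypothesis, and the three windows fit before time N. Project the result onto the compact set of possible values of λ. This gives
$$|\widehat\lambda-\lambda|\le C\varepsilon/T.\tag{14}$$

Let $\widetilde A$ be the real matrix with the eigenvectors of $\widehat A$ and the eigenvalue $\widehat\lambda$, together with its conjugate if $n=2$. Because conjugate eigenvalues have equal modulus, diagonalization and (14) give
$$\widetilde A^{-t}A^t=I+O(\varepsilon),\qquad\|\widetilde A^{-t}\|\,\|A^t\|\le C\qquad(0\le t\le T).\tag{15}$$

### D.3 Testing commands late in the run

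Let χ be the characteristic polynomial of $\widetilde A$. Let $\varphi_{t,k}$ be the remainder of $z^t$ modulo $\chi^k$. It is real and has degree below $nk$.

**Lemma 8.** *Let $0\le t\le T$ and $k\ge1$. On every record, the coefficients of $\varphi_{t,k}$ have magnitude at most $C^k\rho^t$. Under (14),*
$$\varphi_{t,k}(A)=A^t\big(I+O((C\varepsilon)^k)\big).$$

*Proof.* For a contour enclosing the roots of χ, Hermite's formula gives
$$\varphi_{t,k}(z)=\frac1{2\pi i}\oint\frac{\zeta^t}{\zeta-z}\Big(1-\frac{\chi(z)^k}{\chi(\zeta)^k}\Big)d\zeta.$$
Taking $|\zeta|=\rho$ bounds this polynomial by $C^k\rho^t$ on $|z|=1$, and hence bounds its coefficients.

Next take $z=\lambda$ and circles of radius $1/T$ around the roots. The first term integrates to $\lambda^t$. On these circles, $|\zeta|^t\le C|\lambda|^t$, $|\zeta-\lambda|\ge1/(2T)$ and $|\chi(\lambda)/\chi(\zeta)|\le C\varepsilon$. Thus $|\varphi_{t,k}(\lambda)-\lambda^t|\le C(C\varepsilon)^k|\lambda|^t$. Conjugation and diagonalization finish the proof. □

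Identify a word $(v_0,\dots,v_{\ell-1})$ with the polynomial $\sum_jv_jz^{\ell-1-j}$. Multiplying a word by a scalar polynomial φ multiplies its endpoint effect by $\varphi(A)$. The first packet, sent at time $2N$, includes $\widehat\theta$ and $\widehat\lambda$. It enables three operations.

**Erase the calibration.** Take $k=\lceil N/\sqrt{\log T}\rceil$, and play $-\varphi_{2N,k}W$ so that it ends at time $4N$. Its length is below $2N$. Lemma 8 gives
$$x_{4N}=A^{4N-H}\big(e(0)+O(C^N(C\varepsilon)^k)\big).$$
The error is $O(\nu)$ for large T. One factor $(C\varepsilon)^{k/2}\le e^{-cN\sqrt{\log T}}$ absorbs $C^N$, and the other is at most ν.

**Switch the command.** Put $k_0=4(K+3)$. To pass from an H-step command v to $v'$, play $\varphi_{t-H,k_0}\cdot(v'-v)$, where t is the time at which this word ends. Its length is bounded, and it adds
$$A^{t-H}\big(\mathcal C_H(v'-v)+O((\sigma/T)^{K+3})\big)$$
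to the state. There are at most T switches. Between them, we therefore have $x_t=A^{t-H}(e(v)+O(\nu))$ for the current command v.

**Read its error.** Apply zero input for ℓ steps and average $\widetilde A^{H-t}Y_t$. If $\eta_\ell:=\sigma\Lambda/\sqrt\ell\le1$, then (15) and $\varepsilon\le\eta_\ell$ give
$$\|\widehat e(v)-e(v)\|\le C\eta_\ell\|e(v)\|+C\nu.\tag{16}$$

By the coefficient bound in Lemma 8, erasure and switching use exponentially small energy on every record. Total energy is at most one for $T\ge T_0$.

### D.4 Refinement and the report

Put $\widehat{\mathcal C}=\mathcal C_H(\widehat\theta)$ and $\kappa=mH-n$. Initialize $v^0=U^*(\widehat\theta)$. Obtain $v^1,\dots,v^\kappa$ by adding to $v^0$ the vectors of an orthonormal basis of $\ker\widehat{\mathcal C}$. These commands have errors $\|e(v^i)\|\le r_0:=C\varepsilon$, and $\mathcal C_H\widehat{\mathcal C}^\dagger=I+O(\varepsilon)$.

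Run K rounds of N steps, starting at time $4N$. Each round treats all $\kappa+1$ commands. Let v be one of them, and let r be the current deterministic error bound.

*Planar plants.* Test v with $\ell\asymp T$, and replace it by $v-\widehat{\mathcal C}^\dagger\widehat e(v)$. By (16), its new error is at most $C\varepsilon r+C\nu$.

*Scalar plants.* Take $\ell=\lceil\log^2T\rceil$, so $\eta_\ell$ is small. Test $v+\widehat{\mathcal C}^\dagger s$ at $J\asymp T/\ell$ equally spaced points $s\in[-2r,2r]$. Its error is $e(v)+s(1+O(\varepsilon))$, so some candidate has error $O(r/J)$. By (16), the candidate $v'$ with smallest $|\widehat e|$ has error $O(r/J+\nu)$. Replace v by $v'-\widehat{\mathcal C}^\dagger\widehat e(v')$. The new error is at most
$$C\eta_\ell r/J+C\nu\le C\,\frac{\sigma\Lambda\log T}{T}\,r+C\nu.$$

No feedback is needed within a round. Packets $2,\dots,K$ carry the first $K-1$ updates, and the estimator computes the last update from the final record. The resulting error bounds are
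$$r_K\le C\varepsilon^{K+1}\quad(n=2),\qquad r_K\le C\varepsilon\Big(\frac{\sigma\Lambda\log T}{T}\Big)^K\quad(n=1).$$

Each final command lies within $Cr_K$ of the κ-dimensional affine space $\{v:e(v)=0\}$. Each has moved only $O(\varepsilon)$ from its initial value. Their projections onto that space thus form a bounded, uniformly well-conditioned affine basis.

Report the point of least norm in the affine hull of the final commands. This point is a Lipschitz function of such a basis, and the least-norm point of $\{e=0\}$ is $U^*$. The report has error at most $Cr_K$, which proves both upper bounds in Theorem 3. □
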